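# The relative size of branch-and-bound and cutting plane price functions for integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The L-shaped method for integer recourse can take its cuts from cutting plane algorithms or from branch-and-bound. We compare the sizes of the resulting dual price functions. Suppose that the relaxed second stage problem lies in $[0,U]^n$ and that a tree with $P$ terminal nodes, branching on arbitrary integer vectors, proves integer infeasibility. We show that a Chvátal function with $(nU)^{O(\log nP)}$ round-ups does the same. On a family with $U\le n^3$ this bound is optimal up to the constant in the exponent, even if round-ups are replaced by arbitrary nondecreasing subadditive operations with a fixed number of arguments. For exponentially large $U$, the gap can be $2^{n^{\Omega(1)}}$ with branching on single variables. The lower bounds use general integer variables and do not cover purely binary problems.

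*Keywords:* Stochastic programming; Integer programming duality; Cutting planes; Branch-and-bound; Proof complexity

## 1. Introduction

Carøe and Tind [1] extended the L-shaped method to integer recourse by replacing dual multipliers with dual price functions. They worked out two versions. A cutting plane algorithm returns a Chvátal function, and each of its round-ups adds an integer variable to the master problem. Branch-and-bound returns a minimum of affine functions, and each terminal node adds a term to a disjunction in the master problem. We ask whether one version can be forced to produce much larger cuts than the other.

If branching on arbitrary integer vectors is allowed, every round-up can be imitated by one branching. The converse is the difficult direction. For optimality cuts, a familiar triangle requires many round-ups and only one branching [2, Section 23.3], but a single split cut also disposes of this example. For feasibility cuts the question concerns the length of cutting plane proofs, in the sense of Cook, Coullard and Turán [3].

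Beame et al. [4] conjectured that branching proofs can be superpolynomially shorter than cutting plane proofs for binary problems. Dadush and Tiwari [5] showed that the short branching proofs of the proposed examples can be translated into cutting planes. Fleming et al. [6] gave a quasipolynomial translation for all branching proofs of binary problems with quasipolynomially bounded coefficients, leaving unrestricted coefficients open. Gläser and Pfetsch [7] obtained lower bounds for unrestricted trees by interpolation, without such a translation. Basu et al. [8] compare the two methods for particular families of cuts and disjunctions. For split cuts, Bhardwaj and Narayanan [9] recently bounded the number of rounds by a polynomial, which does not bound the number of cuts. We know of no earlier superpolynomial separation in length between branching proofs and cutting plane proofs of integer infeasibility.

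We prove three results. Here $n$ is the number of recourse variables, $U$ bounds their ranges, and $P$ counts terminal nodes.

1. Every tree proving infeasibility can be replaced by a Chvátal function with $(nU)^{O(\log nP)}$ round-ups. For $U=1$ this removes the coefficient restriction from the theorem of [6].
2. On a family with $U\le n^3$, at least $(nU)^{\Omega(\log nP)}$ operations are necessary. In particular, a problem and a tree of polynomial size may require $n^{\Omega(\log n)}$ cuts. These trees branch on vectors with large entries.
3. On a family with exponentially large $U$, ordinary branching on variables needs $O(n)$ nodes, whereas $2^{\Omega(n^{1/6})}$ cuts are necessary.

Both lower bounds hold for every valid rule that infers a linear inequality from a fixed number of earlier ones. They therefore cover Gomory functions, mixed-integer rounding, split cuts and cuts from any fixed number of rows. Both use general integer variables, so the conjecture of [4] in its binary form is not settled here.

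Section 2 defines the two kinds of price functions and lists the results we borrow. The translation is given in Section 3. Section 4 develops a tool for lower bounds, which is applied to variables of small range in Section 5 and of large range in Section 6. Section 7 contains concluding remarks.

## 2. Price functions for integer recourse

We consider the problem

$$\min\{cx+E_\xi\,\Phi(h(\xi)-T(\xi)x)\mid x\in X\},\qquad \Phi(d)=\min\{qy\mid Wy\ge d,\ y\in\mathbb Z^n_+\},\tag{2.1}$$

where $W$ has columns $w_1,\dots,w_n$ and $n\ge2$. Put $K(d)=\{y\in\mathbb R^n_+\mid Wy\ge d\}$. For the right-hand side under consideration we assume:

(A) $W$ and $d$ are rational, and $K(d)\subseteq[0,U]^n$ for a positive integer $U$.

A *dual ray* at $d$ is a nondecreasing function $G$ with $G(d)>0$ and $G(Wy)\le0$ for all $y\in\mathbb Z^n_+$. An *optimal price function* is a nondecreasing $F$ with $F(d)=\Phi(d)$ and $F(Wy)\le qy$ for all such $y$. These functions supply the feasibility and optimality cuts of [1]. All logarithms below have base 2.

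**Definition 2.1.** A *branching tree* is a binary tree in which the two edges leaving each inner node carry inequalities $ay\le b$ and $ay\ge b+1$, with $a\in\mathbb Z^n$ and $b\in\mathbb Z$. It *refutes* a polytope $K$ if, for each terminal node, no point of $K$ satisfies all inequalities on the path to that node.

If a tree with $P$ terminal nodes refutes $K(d)$, Farkas multipliers at these nodes give a dual ray which is a minimum of $P$ affine functions, cf. [1,10].

**Definition 2.2.** An *operation of arity $t$* is a nondecreasing subadditive function $\psi:\mathbb R^t\to\mathbb R$ with $\psi(0)=0$. Consider functions $F_1,\dots,F_S$ of the form $F_v=\psi_v(G_1,\dots,G_t)$, where each argument is a nonnegative linear combination of the coordinates of $d$ and of $F_1,\dots,F_{v-1}$. A nonnegative linear combination of the coordinates and of $F_1,\dots,F_S$ is a *subadditive price function of arity $t$ and size $S$*.

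Intermediate results may be reused, and linear combinations are free. Round-ups with rational multipliers give the Chvátal functions. Allowing maxima as well gives the Gomory functions [11].

We use three known results.

**Theorem 2.3** (Dadush and Tiwari [5]). *Let a polytope in $\mathbb R^n$ lie in the $\ell_1$-ball of integer radius $R\ge1$ about the origin. If it is refuted by a tree with $P$ terminal nodes, then it is refuted by a tree with $O(nP)$ terminal nodes whose coefficients are at most $(nR)^{O(n^2)}$ in absolute value.*

**Theorem 2.4** (Kannan and Lovász [12]). *There is a constant $c_0$ such that every convex body in $\mathbb R^N$ without integer points has width at most $c_0N^2$ with respect to some nonzero integer vector.*

The third result combines the linear lower bound on resolution width of Ben-Sasson and Wigderson [13] with the characterization of width by Atserias and Dalmau [14].

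**Theorem 2.5.** *There is $\gamma\in(0,1)$ such that for every sufficiently large $k$ there exist an unsatisfiable formula in $k$ Boolean variables, with $O(k)$ clauses of three variables each, and a nonempty family $\mathscr H$ of partial assignments satisfying:*

(i) *no member of $\mathscr H$ falsifies a clause;*

(ii) *$\mathscr H$ is closed under restriction;*

(iii) *a member assigning fewer than $\gamma k$ variables can be extended within $\mathscr H$ to any further variable.*

## 3. From branch-and-bound to cutting planes

In this section a *cut* replaces a rational polytope $K$ by $K\cap\{cy\le\lfloor\delta\rfloor\}$, where $c$ is integral and $cy\le\delta$ holds on $K$. Let $\ell(K)$ be the least number of successive cuts that make $K$ empty. Clearly $\ell(K')\le\ell(K)$ when $K'\subseteq K$.

Cuts can be lifted from faces, as in [3]. Suppose $c'y\le\delta'$ is integral and valid for $K$, and $cy\le\delta$ is valid for the face $K\cap\{c'y=\delta'\}$. For a large integer $M$, the inequality $(c+Mc')y\le\delta+M\delta'$ holds at every vertex of $K$. The resulting cut agrees with $cy\le\lfloor\delta\rfloor$ on the face.

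The next lemma combines this with the halving of coefficients that Eisenbrand and Schulz [15] used to bound the Chvátal rank.

**Lemma 3.1.** *Let $K\subseteq[0,U]^n$ be a rational polytope. Let $a,b$ be integral with $\|a\|_\infty<2^\beta$, where $\beta$ is a positive integer, and put $K^+=K\cap\{ay\ge b+1\}$. Then $ay\le b$ can be made valid by at most $3\beta nU(\ell(K^+)+1)$ cuts.*

**Proof.** Put $K^-=K\cap\{ay\le b\}$. If a rational polytope $K'\subseteq K$ misses $K^-$, then one cut moves it into $K^+$. Hence

$$\ell(K')\le\ell(K^+)+1.\tag{3.1}$$

This settles the case $K^-=\emptyset$.

Otherwise let $c_j$ be $a/2^j$ rounded componentwise towards zero, and let $\mu_j=\max\{c_jy\mid y\in K^-\}$. We make $c_jy\le\mu_j$ valid for $j=\beta,\beta-1,\dots,0$. The first inequality is trivial since $c_\beta=0$, and the last implies $ay\le b$.

Suppose $c_{j+1}y\le\mu_{j+1}$ is valid. The vector $c_j-2c_{j+1}$ has entries in $\{0,\pm1\}$, so its values on the box vary by at most $nU$. Comparison with a point of $K^-$ attaining $\mu_{j+1}$ shows that $c_jy\le\mu_j+nU$ is valid. One cut gives $c_jy\le\delta$ with an integer $\delta\le\mu_j+nU$.

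As long as $\delta>\mu_j$, the face on which $c_jy=\delta$ misses $K^-$. By (3.1) and lifting, $\ell(K^+)+1$ cuts remove this face, and one more cut lowers $\delta$ by one. At most $nU$ repetitions are needed. The total is at most $\beta(1+nU(\ell(K^+)+2))$, which is within the stated bound. □

**Theorem 3.2.** *Assume* (A).

(i) *If a tree with $P$ terminal nodes refutes $K(d)$, then some Chvátal function of size $(nU)^{O(\log nP)}$ is a dual ray at $d$.*

(ii) *Let $q$ be integral and $\Phi(d)$ finite. If a tree with $P$ terminal nodes refutes $K(d)\cap\{qy\le\Phi(d)-1\}$, then there is an optimal Chvátal function of size $(nU)^{O(\log nP)}\log(2+\|q\|_\infty)$.*

**Proof.** Suppose first that a tree with $P$ terminal nodes refutes $K\subseteq[0,U]^n$ and that all its branching vectors satisfy $\|a\|_\infty<2^\beta$. With $\Gamma=3\beta nU$ we claim

$$\ell(K)+1\le P\,\Gamma^{\log P}.\tag{3.2}$$

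This is clear for $P=1$. Otherwise, as in [6], orient the branching at the root so that the subtree of $K^+$ has $P^+\le P/2$ terminal nodes. Lemma 3.1 and induction give

$$\ell(K)+1\le(P-P^+)\Gamma^{\log P}+\Gamma P^+\Gamma^{\log P-1},$$

which is (3.2). By Theorem 2.3 we may take $\beta=O(n^2\log nU)$ after multiplying $P$ by $O(n)$. Thus $\ell(K)\le(nU)^{O(\log nP)}$ for every tree. For (ii), apply Lemma 3.1 once more with $a=-q$ and $b=-\Phi(d)$.

It remains to turn cuts into a function, as in [10]. Write the cuts in the form $cy\ge\lceil\delta\rceil$. By induction and LP duality, some nonnegative rational combination $G$ of the coordinates and of the functions built earlier satisfies $G(w_j)\le c_j$ for all $j$ and $G(d)\ge\delta$. Then $\lceil G\rceil$ represents the new cut in the same sense. A last combination, supplied by Farkas' lemma in (i) and by LP duality in (ii), is the required function. □

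## 4. Derivations and ladders

We prove the lower bounds for a wider class of certificates, known in the binary case as semantic cutting planes [16]. Consider a linear system whose rows include lower and upper bounds on all variables. We call the set defined by these bounds the *box*.

**Definition 4.1.** A *refutation of arity $t$ and length $L$* is a sequence of real inequalities $a^vy\le b^v$, $v=1,\dots,L$, ending with $0\le-1$. Each line is either a row of the system or has at most $t$ earlier lines as *premises*. In the latter case it must hold at every integer point of the box that satisfies the premises.

The definition is invariant under integer translations. We may therefore use variables with negative lower bounds and shift them afterwards to obtain the form (2.1).

**Proposition 4.2.** *Let $t\ge2$. A subadditive dual ray of arity $t$ and size $S$ gives a refutation of arity $t$ and length at most $3t(n+1)(S+1)$.*

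**Proof.** Associate the inequality $\sum_jF(w_j)y_j\ge F(d)$ with each function $F$ in Definition 2.2. Coordinates give rows. If $y\in\mathbb Z^n_+$ satisfies the inequalities of $G=(G_1,\dots,G_t)$, then

$$\sum_j\psi(G(w_j))y_j\ge\psi\Big(\sum_jG(w_j)y_j\Big)\ge\psi(G(d)).$$

So each operation is one inference. By Carathéodory's theorem, the inequality of a linear combination is a nonnegative combination of at most $n+1$ rows and earlier inequalities. It therefore takes at most $2(n+1)$ lines. The inequality of the dual ray has no nonnegative solution and yields $0\le-1$. □

**Definition 4.3.** Let vectors $a^1,\dots,a^L$ be given. Numbers $A_1,\dots,A_L$ form a *ladder* on a set $Y$ if for every $v$ there is $y\in Y$ with

$$a^vy\ge A_v,\qquad a^uy\le A_u\quad\text{for all }u<v.\tag{4.1}$$

Ladders on the factors of a product set add up to a ladder on the product. The ladders constructed below all have $A_L=0$ when $a^L=0$.

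**Lemma 4.4.** *Let $(A_v)$ be a ladder for the left-hand sides of a refutation, on a set $Y$ of integer points of the box. Suppose $A_v>b^v$. If line $v$ is a row, some point of $Y$ violates it. Otherwise $A_u>b^u$ for some premise $u$ of $v$.*

**Proof.** The point in (4.1) violates line $v$. If $v$ is inferred, this point violates a premise $u$, so $A_u\ge a^uy>b^u$. □

To build ladders we discard a small set for each line in turn, an idea from Haken and Cook [17] and Garg et al. [18]. Put $r=\log(4L)$.

**Lemma 4.5.** *Let $\Omega_0$ be finite and nonempty. There are numbers $\kappa_v$ such that the sets*

$$\Omega_v=\{y\in\Omega_{v-1}\mid a^vy\le\kappa_v\},\qquad S_v=\{y\in\Omega_{v-1}\mid a^vy\ge\kappa_v\}$$

*satisfy $|S_v|\ge2^{-r}|\Omega_0|$ for all $v$ and $|\Omega_L|\ge\frac34|\Omega_0|$.*

**Proof.** Choose $\kappa_v$ as large as possible subject to $|S_v|\ge|\Omega_0|/(4L)$. Then fewer than $|\Omega_0|/(4L)$ points are discarded at step $v$. □

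A *selector of length $N$* consists of vectors $\pi,\tau\in\{0,1\}^N$ with $\sum_j\pi_j=1$. Its *pointer* is the index $j$ with $\pi_j=1$, and its *value* is $\tau_j$. This is the indexing device of Raz and McKenzie [19], applied to cutting planes in [18].

**Lemma 4.6.** *Let $L$ linear functions of a selector be given. For each $j$ and $\sigma\in\{0,1\}$ there is a ladder $(A_v^j(\sigma))_v$ on the selectors with pointer $j$ and value $\sigma$. These ladders can be chosen so that, for each $v$, we have $A^j_v(0)=A^j_v(1)$ for all but at most $r$ indices $j$.*

**Proof.** For fixed $j$ the vector $\pi$ contributes constants independent of $\sigma$, so we consider only $\tau$. Apply Lemma 4.5 with $\Omega_0=\{0,1\}^N$. Every coordinate takes both values on $\Omega_L$, and we may define

$$A^j_v(\sigma)=\min\big\{\kappa_v,\ \max\{a^v\tau\mid\tau\in\Omega_{v-1},\ \tau_j=\sigma\}\big\}.$$

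A point attaining the inner maximum belongs to $\Omega_u$ for all $u<v$, and therefore satisfies (4.1). If $\tau_j$ is not constant on $S_v$, both numbers equal $\kappa_v$. Since $|S_v|\ge2^{N-r}$, at most $r$ coordinates are constant on $S_v$. □

Once the pointer $j$ is fixed, we call the selector *sensitive* for line $v$ if $A_v^j(0)\ne A_v^j(1)$. For a uniformly random pointer this has probability at most $r/N$.

## 5. Recourse variables of small range

Take the formula of Theorem 2.5 and represent its variables $\alpha_1,\dots,\alpha_k$ by pairs of bits,

$$\alpha_g=z_{2g-1}+z_{2g}\pmod 2.\tag{5.1}$$

A *forbidden pattern* is an assignment to the six bits of a clause which falsifies that clause. Every $z\in\{0,1\}^{2k}$ contains a forbidden pattern.

Let $N\ge k^{10}$, $R=N^3$, $M=2^{N+2}R$ and $\omega=(1,2,4,\dots,2^{N-1})$. For each $i=1,\dots,2k$ we introduce a *block* of variables. It consists of a selector $(\pi^i,\tau^i)$ of length $N$ and an integer vector $\zeta^i\in[-4R,4R]^N$. They are linked by

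$$1-M(2-\pi^i_j-\tau^i_j)\ \le\ \omega\zeta^i\ \le\ M(1-\pi^i_j+\tau^i_j),\qquad j=1,\dots,N.\tag{5.2}$$

At integer points these rows say exactly that $\omega\zeta^i\ge1$ if the selector has value 1 and $\omega\zeta^i\le0$ if it has value 0.

For every forbidden pattern $\rho$ on a set $I$ of six blocks and every choice of indices $(j_i)_{i\in I}$ we require

$$\sum_{i\in I}(1-\pi^i_{j_i})+\sum_{i\in I:\rho_i=0}\tau^i_{j_i}+\sum_{i\in I:\rho_i=1}(1-\tau^i_{j_i})\ge1.\tag{5.3}$$

Including the bounds and the selector equations, the system has $n=6kN$ variables and $O(kN^6)$ rows. Its entries have $O(N)$ bits, and after translation it satisfies (A) with $U=8N^3\le n^3$.

**Theorem 5.1.** *For all sufficiently large $k$ and all $N\ge k^{10}$, this system is refuted by a tree with at most $64\cdot4^kN^6$ terminal nodes. Every refutation of arity $t$ has length at least $N^{\nu/3}$, where $\nu=\lfloor\gamma k/(2t+2)\rfloor$.*

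The main step is to construct ladders for the vectors $\zeta^i$. We want a line either to ignore the sign of $\omega\zeta^i$ or to react on a scale that we can choose at random. Put $J=\lfloor\sqrt N\rfloor$. Let $Y(1)$ and $Y(0)$ be the sets of integer points of $[-4R,4R]^N$ with $\omega\zeta\ge1$ and $\omega\zeta\le0$, respectively.

**Lemma 5.2.** *Let $N$ be sufficiently large, and let $a^1,\dots,a^L\in\mathbb R^N$ with $\log(8L)\le N^{1/4}$. There are numbers $\kappa_v$ and $f_v(p,\sigma)$, for $p=1,\dots,J$ and $\sigma\in\{0,1\}$, such that, with $B_v(p)=\max_\sigma f_v(p,\sigma)$:*

(i) *$(\kappa_v+f_v(p,\sigma))_v$ is a ladder on $Y(\sigma)$;*

(ii) *$|f_v(p,\sigma)|\le B_v(p)$;*

(iii) *$B_v(p+1)\ge2N\,B_v(p)$ for $p<J$.*

**Proof.** Let $\mathbf e_j$ denote the unit vectors. Apply Lemma 4.5 to

$$\Omega_0=\Big\{\sum_{j=1}^{N-1}c_j(2\mathbf e_j-\mathbf e_{j+1})\ \Big|\ c_j\in\mathbb Z,\ |c_j|\le R\Big\}.$$

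This set lies in $[-3R,3R]^N$ and in the hyperplane $\omega\zeta=0$. An affine subspace of codimension $c$ in that hyperplane contains at most a fraction $(2R+1)^{-c}$ of $\Omega_0$.

*Step 1: A wide part of $S_v$.* Fix $v$ and start with $S=S_v$. Suppose some translate of $\frac12\operatorname{conv}S$ within $\operatorname{aff}S$ has no integer point. Apply Theorem 2.4 in the lattice $\mathbb Z^N\cap\operatorname{aff}S$. It shows that $S$ lies in at most $2c_0N^2+1\le R$ parallel hyperplanes of $\operatorname{aff}S$. Replace $S$ by the largest of these slices, and repeat.

Each repetition lowers the dimension, so the process ends. If the final set has codimension $c$ in the hyperplane $\omega\zeta=0$, there were at most $c$ repetitions. Hence

$$2^{-r}R^{-c}\le|S|/|\Omega_0|\le(2R+1)^{-c},$$

and $c\le r$. Put $K_v=\operatorname{conv}S$, and let $E$ be the linear space parallel to $\operatorname{aff}K_v$. Then $\dim E^\perp\le r+1$, and every translate of $\frac12K_v$ within $\operatorname{aff}K_v$ contains an integer point.

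*Step 2: A short direction out of the hyperplane.* Project the points of $\{0,1\}^N$ orthogonally onto $E^\perp$. The images have norm at most $\sqrt N$. If they were pairwise more than $(2N)^{-J}$ apart, comparison of volumes would give

$$2^N\le\big(1+2\sqrt N(2N)^J\big)^{r+1}\le(2N)^{(J+1)(r+1)}.$$

This is false for large $N$, since $r+1\le N^{1/4}$.

So two distinct points have a difference $\chi$ whose projection $e_v$ has norm at most $(2N)^{-J}$. The function $\omega$ separates the points of $\{0,1\}^N$, and we choose the sign of $\chi$ so that $\omega\chi\ge1$. Since $\chi-e_v\in E$, also $\omega e_v\ge1$.

*Step 3: Integer points along this direction.* Let $\bar\zeta_v$ be the centroid of $K_v$, and let $s$ be a nonzero integer with $|s|\le(2N)^J$. By Step 1, the set $\frac12(\bar\zeta_v+K_v)+s(e_v-\chi)$ contains an integer point. Adding $s\chi$ gives an integer point

$$\zeta_v(s)\in\tfrac12(\bar\zeta_v+K_v)+se_v.\tag{5.4}$$

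Its entries are at most $3R+1$ in absolute value, and $\omega\zeta_v(s)=s\,\omega e_v$. Thus it belongs to $Y(1)$ for $s>0$ and to $Y(0)$ for $s<0$.

Since $a^v\zeta\ge\kappa_v$ on $K_v$, we have

$$a^v\zeta_v(s)-\kappa_v\ge s\,a^ve_v.\tag{5.5}$$

For $u<v$ the affine function $\kappa_u-a^u\zeta$ is nonnegative on $K_v$. Let $g_{uv}$ be its value at $\bar\zeta_v$. The maximum of a nonnegative affine function on a convex body of dimension $D$ is at most $D+1$ times its value at the centroid. Here $D\le N-1$, so (5.4) yields

$$s\,a^ue_v-Ng_{uv}\ \le\ a^u\zeta_v(s)-\kappa_u\ \le\ s\,a^ue_v-\tfrac12g_{uv}.\tag{5.6}$$

*Step 4: The ladders.* With $s=(2\sigma-1)(2N)^p$ define

$$f_u(p,\sigma)=\max\Big\{s\,a^ue_u,\ \max_{v>u}\big(a^u\zeta_v(s)-\kappa_u\big)\Big\}.\tag{5.7}$$

Consider the ladder condition at index $u$. If the first term attains the maximum, use the point $\zeta_u(s)$ and (5.5). Otherwise use a maximizing point $\zeta_v(s)$. In either case the chosen point occurs in (5.7) for every index smaller than $u$. This proves (i).

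The first term in (5.7) gives $B_u(p)\ge|s\,a^ue_u|$ and $f_u(p,\sigma)\ge-|s\,a^ue_u|$. This proves (ii).

Finally, replace $s$ by $2Ns$. The first term is multiplied by $2N$, and for the others (5.6) gives

$$a^u\zeta_v(2Ns)-\kappa_u\ge2N\big(s\,a^ue_v-\tfrac12g_{uv}\big)\ge2N\big(a^u\zeta_v(s)-\kappa_u\big).$$

This proves (iii). □

**Proof of Theorem 5.1.** To obtain the tree, branch on $\omega\zeta^i\le0$ or $\omega\zeta^i\ge1$ for every $i$. Each of the $4^k$ resulting nodes determines a vector $z$, and we choose a forbidden pattern in it. Branch to fix the six pointers of the pattern, and then on the six entries they point to. This gives at most $64N^6$ nodes for each $z$, all infeasible by (5.2) or (5.3).

For the lower bound, suppose that a refutation has length $L<N^{\nu/3}$. Then $\nu\ge1$ and $\log(8L)\le3+k\log N\le N^{1/4}$. Apply Lemmas 4.6 and 5.2 to the coefficients of each block.

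Choose a pointer $j_i\in\{1,\dots,N\}$ and a scale $p_i\in\{1,\dots,J\}$ for every block, all uniformly and independently. For $z\in\{0,1\}^{2k}$, consider the points whose $i$th selector has pointer $j_i$ and value $z_i$ and which satisfy $\zeta^i\in Y(z_i)$, for all $i$. Adding the ladders of the blocks gives a ladder $(A_v(z))_v$ on this set. With $\alpha(z)$ given by (5.1), put

$$Z_v=\{\alpha(z)\mid A_v(z)>b^v\}\subseteq\{0,1\}^k.$$

The points just described satisfy all rows except possibly (5.3). They violate such a row only if $z$ contains its pattern. Since $A_L(z)=0$, and by Lemma 4.4, we have:

(a) $Z_L=\{0,1\}^k$.

(b) If line $v$ is inferred, $Z_v$ is contained in the union of the sets $Z_u$ of its premises.

(c) If line $v$ is a row, there is a clause falsified by every member of $Z_v$.

*Claim. For each $v$, the set $Z_v$ depends on at most $2\nu$ coordinates, except with probability at most $N^{-\nu/3}$.*

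Fix $v$. Call a pair of blocks *marked* if one of its selectors is sensitive for line $v$. The probability that at least $\nu$ pairs are marked is at most $(2kr/N)^\nu$. Fix pointers for which fewer than $\nu$ pairs are marked.

Maximizing $A_v(z)$ separately over each pair of bits with prescribed parity gives

$$Z_v=\Big\{\alpha\ \Big|\ \sum_{g=1}^k\varphi_g(\alpha_g)>\delta\Big\}.\tag{5.8}$$

Here $\delta$ absorbs the numbers $\kappa_v$ from Lemma 5.2 and the contributions of the insensitive selectors. Thus $\delta$ is independent of the scales, and $\varphi_g$ depends only on the two scales of pair $g$.

For an unmarked pair, let $C_g\ge C_g'\ge0$ be the numbers $B_v(p_i)$ of its two blocks. Whatever the parity, we can give the bit of the block attaining $C_g$ its best value and adjust the other bit. By Lemma 5.2(ii),

$$0\le C_g-C_g'\le\varphi_g(\alpha_g)\le2C_g.\tag{5.9}$$

List the unmarked pairs as $g_1,g_2,\dots$ in order of decreasing $C_g$. Let $D_v$ consist of the marked pairs and the first $\nu$ pairs of the list, or the whole list if it is shorter.

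Suppose that $\alpha\in Z_v$ and $\alpha'\notin Z_v$ agree on $D_v$. Then some pair outside $D_v$ has $C_g>0$, so $C_{g_l}>0$ for $l=1,\dots,\nu$. For these $l$ put

$$\delta_l=\delta-\sum_{g\text{ marked}}\varphi_g(\alpha_g)-\sum_{l'<l}\varphi_{g_{l'}}(\alpha_{g_{l'}}).$$

By (5.8) and (5.9), $\alpha'\notin Z_v$ implies $\delta_l\ge C_{g_l}-C'_{g_l}$, while $\alpha\in Z_v$ implies $\delta_l<2kC_{g_l}$. Consequently, for every $l\le\nu$,

$$C_{g_l}>0\quad\text{and}\quad\Big(C'_{g_l}\ge\tfrac12C_{g_l}\ \text{ or }\ \tfrac1{2k}\delta_l\le C_{g_l}\le2\delta_l\Big).\tag{5.10}$$

We bound the probability of this by a union bound. Fix any sequence $g_1,\dots,g_\nu$ of distinct unmarked pairs, and any values of $\alpha$ on these and on the marked pairs. There are at most $(4k)^\nu$ choices. Reveal the scales of the marked pairs, and then those of $g_1,g_2,\dots$ in turn. The number $\delta_l$ is known before the scales of $g_l$ are revealed.

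By Lemma 5.2(iii), positive values of $B_v(p)$ for different $p$ differ by a factor of at least $2N>4k$. Hence the first alternative in (5.10) has conditional probability at most $1/J$, and the second at most $2/J$. The total failure probability is therefore at most

$$(2kr/N)^\nu+(12k/J)^\nu\le N^{-\nu/3},$$

because $k\le N^{1/10}$, $r\le N^{1/4}$ and $N$ is large. This proves the claim.

Since $L<N^{\nu/3}$, we can fix pointers and scales so that every $Z_v$ depends only on a set $D_v$ of at most $2\nu$ coordinates. We now walk backwards through the refutation. At line $v$ we hold a member of $\mathscr H$ which assigns at most $2\nu$ variables and all of whose completions lie in $Z_v$. By (a) we can start at line $L$ with the empty assignment.

If line $v$ is inferred, extend the assignment within $\mathscr H$ to the sets $D_u$ of all its premises. This is possible because $2\nu(t+1)\le\gamma k$. Take any completion of the extension. By (b) it lies in $Z_u$ for some premise $u$. Restrict the assignment to $D_u$ and move to line $u$.

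Eventually we reach a row. By (c) our member of $\mathscr H$ then falsifies a clause, contradicting Theorem 2.5(i). □

**Corollary 5.3.** *Fix $t\ge2$. For large $k$ and $k^{10}\le N\le2^k$, the system above is refuted by a tree with $P=2^{\Theta(k)}$ terminal nodes, while every subadditive dual ray of arity $t$ has size $(nU)^{\Omega(\log nP)}$. For $N=2^k$ the system and the tree have size polynomial in $n$, and the lower bound is $n^{\Omega(\log n)}$.*

**Proof.** Theorem 5.1 and Proposition 4.2 give size $N^{\Omega(k)}$. In the stated range, $nU=N^{\Theta(1)}$ and $\log nP=\Theta(k)$. □

**Example 5.4.** Add a first stage variable $x\in[0,1]$ of cost 1 to the left-hand side of every row (5.3), and let $q=0$. The second stage problem is feasible exactly when $x=1$, and the L-shaped method begins at $x=0$. Each terminal node of our tree is infeasible either by (5.2), which does not involve $x$, or because $1-x>0$. One branch-and-bound cut therefore removes all $x<1$. A subadditive cut of fixed arity needs the size given in Corollary 5.3 just to remove $x=0$.

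**Remark 5.5.** The lower bound also applies to optimality cuts. Make $x$ a nonnegative integer recourse variable of cost 1. The optimal value is 1, and our tree proves this after one additional branching. An optimal subadditive price function is nonpositive on the old columns and equals 1 at $d$. It is therefore a dual ray for the old system.

## 6. Recourse variables of large range

We finally show that $U$ cannot be replaced by $\log U$ in Theorem 3.2. Here the tree branches on single variables, as in [1].

Let $k\ge4$, $N=k^4$ and $M=2^k$. The variables are integer vectors $s,s'\in[-M,M]^k$ and a $k\times k$ array of selectors of length $N$. We require

$$\sum_gs_g=1,\qquad\sum_{g'}s'_{g'}=1.\tag{6.1}$$

For the selector $(\pi,\tau)$ in position $(g,g')$ we require

$$s_g\le M(1-\pi_j+\tau_j),\qquad s'_{g'}\le M(2-\pi_j-\tau_j),\qquad j=1,\dots,N.\tag{6.2}$$

Thus value 0 forces $s_g\le0$, and value 1 forces $s'_{g'}\le0$. There are $n=\Theta(k^6)$ variables, and the encoding length is polynomial in $n$.

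**Theorem 6.1.** *This system is refuted by a tree with $O(n)$ terminal nodes that branches only on variables. Every refutation of arity $t$ has length at least $2^\nu$, where $\nu=\lfloor(k-1)/(t+1)\rfloor$. Hence, for fixed $t$, every subadditive dual ray of arity $t$ has size $2^{\Omega(n^{1/6})}$.*

**Proof.** Branch to find the first positive component $s_g$ and the first positive component $s'_{g'}$. If either is missing, (6.1) fails. Otherwise fix the pointer and the value of selector $(g,g')$, so that (6.2) fails. This takes at most $2(k+1)^2N$ terminal nodes.

Suppose a refutation has length $L<2^\nu$, so that $r\le k+2$. With random pointers, a given line has at least $\nu$ sensitive selectors with probability at most $(k^2r/N)^\nu\le2^{-\nu}$. Fix pointers for which the set $D_v$ of sensitive selectors has fewer than $\nu$ elements for every $v$.

Given selector values $z$ and integer vectors $s,s'$ in the box, add the contributions of $s,s'$ to the ladders of Lemma 4.6. This gives a ladder $(A_v(z,s,s'))_v$ whose $v$th entry depends on $z$ only through $D_v$.

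We walk backwards through the refutation, keeping $A_v(z,s,s')>b^v$ and

$$s=\mathbf e_g+\lambda(\mathbf e_g-\mathbf e_f),\qquad s'=\mathbf e_{g'}+\lambda'(\mathbf e_{g'}-\mathbf e_{f'}).$$

Here $\lambda,\lambda'$ are nonnegative integers whose sum is at most the number of steps taken. We also keep $z$ *consistent on $D_v$*: selectors of $D_v$ in row $g$ of the array have value 1, and those in column $g'$ have value 0. The walk can start at line $L$ because $D_L=\emptyset$. All vectors used satisfy (6.1), and they stay in the box because $L<M$.

Suppose line $v$ is inferred, and let $c,c'$ be its coefficients on $s,s'$. Put $\mu=c_g-\min_ic_i$ and $\mu'=c'_{g'}-\min_ic'_i$. By symmetry assume $\mu\ge\mu'$. Then

$$cs+c's'\le c_g+c'_{g'}+(\lambda+\lambda')\mu.$$

Since $(t+1)\nu<k$, some column $g''$ meets neither $D_v$ nor the set $D_u$ of any premise. Let $f$ minimize $c_f$, and replace the two vectors by

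$$s=\mathbf e_g+(\lambda+\lambda'+1)(\mathbf e_g-\mathbf e_f),\qquad s'=\mathbf e_{g''}.$$

As $c'_{g''}\ge c'_{g'}-\mu$, the value $cs+c's'$ does not decrease. Give all selectors outside $D_v$ the value 1. This does not affect $A_v$, and it makes $z$ consistent on $D_u$ for every premise $u$. Lemma 4.4 now lets us move to a premise.

The walk ends at a row of the system. By Lemma 4.4 this row is violated by a point with the current $z,s,s'$, so it is one of the inequalities (6.2). If its selector belongs to $D_v$, the violation contradicts consistency. If not, we may change the value of that selector without changing $A_v$. But for one of the two values the row holds at all the points concerned, contradicting Lemma 4.4.

The last assertion follows from Proposition 4.2. □

## 7. Concluding remarks

For recourse variables of polynomially bounded range, the worst-case cost of replacing a branching tree by a subadditive price function of fixed arity is quasipolynomial. Theorem 3.2 and Corollary 5.3 determine it up to the constant in the exponent. Round-ups alone attain this bound, and no other operations of fixed arity improve it. For variables of large range the cost is exponential in a power of the dimension. Thus a disjunctive master problem can be much smaller than any master problem obtained by recording the steps of a cutting plane algorithm. These results concern the smallest price functions, not the effort needed to find them.

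Two cases remain open. Step 1 of Lemma 5.2 needs a range exceeding the flatness constant, so for binary recourse we have only the upper bound. Also, the trees of Section 5 branch on vectors with large entries. We do not know the true cost when the ranges are small and branching is restricted to single variables.

## References

[1] C.C. Carøe, J. Tind, L-shaped decomposition of two-stage stochastic programs with integer recourse, Math. Programming 83 (1998) 451–464.

[2] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[3] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

[4] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere, Stabbing planes, in: Innovations in Theoretical Computer Science, 2018.

[5] D. Dadush, S. Tiwari, On the complexity of branching proofs, in: Computational Complexity Conference, 2020; arXiv:2006.04124.

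[6] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson, On the power and limitations of branch and cut, in: Computational Complexity Conference, 2021.

[7] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, in: ACM–SIAM Symposium on Discrete Algorithms, 2024.

[8] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, Math. Programming 198 (2023) 787–810.

[9] A. Bhardwaj, V. Narayanan, A polynomial bound on split rank, arXiv:2611.16231, 2026.

[10] L.A. Wolsey, Integer programming duality: Price functions and sensitivity analysis, Math. Programming 20 (1981) 173–195.

[11] C.E. Blair, R.G. Jeroslow, The value function of an integer program, Math. Programming 23 (1982) 237–273.

[12] R. Kannan, L. Lovász, Covering minima and lattice-point-free convex bodies, Ann. of Math. 128 (1988) 577–602.

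[13] E. Ben-Sasson, A. Wigderson, Short proofs are narrow – resolution made simple, J. ACM 48 (2001) 149–169.

[14] A. Atserias, V. Dalmau, A combinatorial characterization of resolution width, J. Comput. System Sci. 74 (2008) 323–334.

[15] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[16] Y. Filmus, P. Hrubeš, M. Lauria, Semantic versus syntactic cutting planes, in: Symposium on Theoretical Aspects of Computer Science, 2016.

[17] A. Haken, S.A. Cook, An exponential lower bound for the size of monotone real circuits, J. Comput. System Sci. 58 (1999) 326–335.

[18] A. Garg, M. Göös, P. Kamath, D. Sokolov, Monotone circuit lower bounds from resolution, in: ACM Symposium on Theory of Computing, 2018.

[19] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403–435.
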